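# Which Ranking Costs Preserve Magnitudes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise and listwise ranking costs see only differences of scores. A learned difference measures a preference between two items only if it does not depend on the other items. This paper determines when that happens. For lists of any length, a convex cost whose optimal order has this property must sort by a ratio of two expectations. Any cost, convex or not, whose optimal differences have this property and vary continuously must express that ratio on one of three scales: linear, logarithmic or angular. We describe all convex pairwise costs of this kind and show that, apart from trivial ones, they are exactly those that can be learned on-line. Among convex functions of the error in a predicted preference, only the square and the hyperbolic cosine qualify. Finally, we show that the best accuracy with which a convex cost on lists of length $k$ can recover differences of medians is $\Theta(k^{-1/2})$.

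## 1 Motivation

Search engines and recommender systems use scores for more than sorting. Cortes, Mohri and Rastogi (2007) pointed out that the gap between two scores also matters, for instance in deciding where to cut a list. They proposed to penalize the discrepancy between predicted and observed differences of ratings. A squared penalty gives their algorithm MPRank, and an $\epsilon$-insensitive absolute penalty gives SVRank. They compared both with RankBoost (Freund et al., 2003), and remarked that weighting misranked pairs is not the same as preserving magnitudes.

This leaves a basic question: which costs do preserve magnitudes? Take three items whose ratings are uniform on $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Under the absolute penalty, the best prediction for a pair is the median of the difference of its ratings. The first item is then preferred to the second by one point, the second to the third by one point, and the third to the first by one point. No scoring function has these differences. Even with unlimited data, the gap learned for two items depends on how often the third one occurs.

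We solve this problem for general pairwise and listwise costs.

- A convex cost that orders two items independently of all others sorts by a ratio $\mathrm E\,u(Y)/\mathrm E\,w(Y)$, where $Y$ is the item's rating (Theorem 1). Its order is thus that of MPRank with transformed and weighted ratings.
- If the magnitudes are also independent of the other items, the score is such a ratio, its logarithm or its arctangent, up to an affine map. This needs neither convexity nor smoothness of the cost, and longer lists add no further possibilities (Theorem 2).
- We give the form of all convex pairwise costs with this property (Theorem 3). Every other non-trivial one has non-vanishing regret when items must be scored on arrival (Theorem 4).
- Long lists approximate what they cannot achieve exactly. For medians we determine the optimal rate (Theorem 5).

The closest earlier results concern pairs. For symmetric differentiable pairwise costs, Theorem 1 amounts to the known fact that a transitive skew-symmetric bilinear preference is a weighted utility (Chew, 1983; Fishburn, 1983). For two rating levels and proper composite losses, Menon and Williamson (2014) showed that optimal pair scores decompose exactly when the link is a sigmoid. Uematsu and Lee (2015) found ratios of expectations as optimal multipartite rankers, and Pukdee et al. (2026) study what the Bradley–Terry objective recovers. In panel data, a related uniqueness theorem for the logit holds with two periods (Chamberlain, 2010) but fails with three (Davezies et al., 2023). It is therefore not evident that results for pairs should survive for lists.

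Another line of work studies the calibration of convex costs for a given ranking metric under arbitrary joint laws of the labels (Duchi et al., 2010; Calauzènes & Usunier, 2020). We fix no metric, and we require good behavior only for independent ratings, which makes the necessity statements stronger. We borrow separating hyperplanes from the theory of elicitation (Gneiting, 2011; Steinwart et al., 2014), and the use of polynomiality of expected costs from Casalaina-Martin et al. (2017).

Section 2 gives the definitions and Section 3 the classification. Section 4 treats on-line ranking and Section 5 medians.

## 2 Costs and scores

Until Section 5, ratings belong to a finite set $\mathcal Y$ with at least two elements. An item is described by the law $P$ of its rating, viewed as a vector of $\mathbb R^{\mathcal Y}$, so that $P\cdot u=\mathrm E_P\,u(Y)$. Let $\mathcal P$ be the set of laws with full support. Topological terms refer to $\mathcal P$.

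### 2.1 Cost functions

A *ranking cost* for lists of length $k\ge2$ is a function $c:\mathbb R^k\times\mathcal Y^k\to\mathbb R$ that is unchanged when the same number is added to all $k$ scores. It is *convex* if it is convex in the scores. For independent ratings $Y_i\sim P_i$, its expectation is

$$C(s;P_1,\dots,P_k)=\mathrm E\,c(s;Y_1,\dots,Y_k).$$

**Definition 1.** *The cost is* order-coherent *if there is a total preorder $\succeq$ on $\mathcal P$ such that, for every list, $C$ has a minimizer, and every minimizer satisfies $s_i\ge s_j\iff P_i\succeq P_j$.*

**Definition 2.** *The cost is* magnitude-coherent *if there is a continuous score $\sigma:\mathcal P\to\mathbb R$ such that, for every list, the minimizers of $C$ are exactly the vectors $(\sigma(P_i)+b)_{i\le k}$ with $b\in\mathbb R$.*

Different items may have the same law. We will use the lists $(P,Q,\dots,Q)$ and the function

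$$f(t;P,Q)=C\big((t,0,\dots,0);P,Q,\dots,Q\big).\tag{1}$$

It is linear in $P$ and a homogeneous polynomial of degree $k-1$ in $Q$.

For $k=2$ we write $c(t;y,y')$ with $t=s_1-s_2$. We call such a cost *pairwise* if it is symmetric: $c(t;y,y')=c(-t;y',y)$. For numerical ratings, the costs of MPRank and SVRank have the form

$$c_\varphi(t;y,y')=\varphi\big(t-(y-y')\big),\qquad \varphi\text{ even and convex}.\tag{2}$$

Let $M(P,Q)$ be the set of minimizers of $C(\cdot\,;P,Q)$. The next definition asks for neither uniqueness nor continuity.

**Definition 3.** *A pairwise cost is* scorable *if some function $\sigma$ satisfies $\sigma(P)-\sigma(Q)\in M(P,Q)$ for all $P,Q\in\mathcal P$. It is* trivial *if $\sigma=0$ does so.*

Equivalently, a single scoring function minimizes the true pairwise error for every finitely supported distribution of items. For the converse implication, consider distributions on two items.

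### 2.2 Three scales

Let $u,w\in\mathbb R^{\mathcal Y}$ be linearly independent with $w\ge0$, and let $\lambda>0$. In the last column below, $u,w$ are evaluated at $y$ and $u',w'$ at $y'$.

| Scale | $\sigma(P)$ | $V_t(y,y')$ |
|---|---|---|
| linear | $\dfrac{P\cdot u}{P\cdot w}$ | $t\,ww'-(uw'-wu')$ |
| logarithmic ($u\ge0$) | $\lambda\log\dfrac{P\cdot u}{P\cdot w}$ | $e^{t/2\lambda}wu'-e^{-t/2\lambda}uw'$ |
| angular | $\lambda\arctan\dfrac{P\cdot u}{P\cdot w}$ | $\sin\frac t\lambda\,(ww'+uu')-\cos\frac t\lambda\,(uw'-wu')$ |

We identify matrices with bilinear forms. Each $V_t$ has rank two. With $d=t-\sigma(P)+\sigma(Q)$, the number $V_t(P,Q)$ equals $d$, $\sinh(d/2\lambda)$ or $\sin(d/\lambda)$ respectively, times a positive factor independent of $t$.

Hence the cost $\int_0^tV_a\,da$ is magnitude-coherent with score $\sigma$, provided that $t$ is clipped to $[-\pi\lambda,\pi\lambda]$ in the angular case. In the first two cases it is convex. Summing over the pairs of a list gives examples for every $k$.

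MPRank is the linear case with $u(y)=y$ and $w=1$. RankBoost with ratings in $\{0,1\}$ is the logarithmic case with $u(y)=y$ and $w(y)=1-y$.

## 3 Classification

### 3.1 Orders

A total preorder on $\mathcal P$ is *continuous* if its strict upper and lower sets are open. It is *non-trivial* if it has more than one equivalence class.

**Definition 4.** *A total preorder is* polynomially separated *if there is a non-zero homogeneous polynomial map $L:\mathbb R^{\mathcal Y}\to\mathbb R^{\mathcal Y}$ such that, for every non-maximal $Q\in\mathcal P$,*

$$L(Q)\cdot P\ge0\ \text{ if }P\succ Q,\qquad L(Q)\cdot P\le0\ \text{ if }P\preceq Q.$$

The following lemma is the main step. Indifference hyperplanes cannot meet inside $\mathcal P$. They do meet outside it, and polynomiality restricts where.

**Lemma 1.** *Let $\succeq$ be a continuous non-trivial total preorder such that both $\succeq$ and its reverse are polynomially separated. Then there are linearly independent $u,w$ with $w\ge0$ such that $r(P)=P\cdot u/P\cdot w$ satisfies $P\succeq Q\iff r(P)\ge r(Q)$.*

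*Proof.* Call $Q$ *good* if it is non-maximal and $L(Q)\ne0$. For good $Q$, put $H_Q=L(Q)^\perp$. Since $U_Q=\{P:P\succ Q\}$ is open,

$$U_Q=\{P\in\mathcal P:L(Q)\cdot P>0\}.$$

This set is non-empty and omits $Q$. Thus $H_Q$ meets $\mathcal P$, and $U_Q$ determines $L(Q)$ up to a positive factor.

If $P\succ P'$, the open set $\{Q:P\succ Q\succ P'\}$ is non-empty because $\mathcal P$ is connected. As $L$ cannot vanish on an open set, it contains a good point. Iterating, we obtain infinitely many sets $U_Q$, and hence infinitely many hyperplanes $H_Q$.

No equivalence class has interior points. Indeed, on a non-maximal class $L$ takes its values in one line. If the class had interior points, the same would hold everywhere by polynomiality, and there would be only one hyperplane $H_Q$. The reverse order disposes of a maximal class.

Let $Q$ be good. A point $P\in\mathcal P\cap H_Q$ lies on the boundary of $U_Q$, so it is equivalent to $Q$ by continuity. Therefore $L(P)\in\mathbb RL(Q)$. This is a homogeneous polynomial condition on $P$, so it extends to the whole hyperplane:

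$$L(H_Q)\subseteq\mathbb R\,L(Q).\tag{3}$$

In particular, $L$ vanishes on the intersection of any two distinct hyperplanes of the family.

Since the family is infinite, it has a member $H_0$ on which $L$ is not identically zero. The other members then cut $H_0$ in only finitely many subspaces. So some subspace $B$ of codimension two lies in infinitely many members. For $z\in B$, the polynomial $P\mapsto L(P)\cdot z$ vanishes on all these members by (3), and is therefore zero. Thus $L$ takes its values in the plane $B^\perp$.

The subspace $B$ misses $\mathcal P$, since distinct hyperplanes $H_Q$ meet $\mathcal P$ within distinct classes. By separation, some $w\in B^\perp$ has $P\cdot w>0$ on $\mathcal P$, and so $w\ge0$. Complete it to a basis $u,w$ of $B^\perp$.

For good $Q$, the set $U_Q$ is now $\{r>a\}$ or $\{r<a\}$ for some $a$ in the open interval $r(\mathcal P)$. These sets are nested, so they all have the same form. Changing the sign of $u$ if necessary, we may assume it is the first. If $P\succ P'$, a good point between them gives $r(P)>r(P')$. If $P\sim P'$ and $r(P)>r(P')$, the open set $\{r(P')<r<r(P)\}$ would lie in one class, which was excluded. □

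**Theorem 1.** *Let $k\ge2$. A non-trivial total preorder is the order of a convex order-coherent cost for lists of length $k$ if and only if it sorts by a ratio $P\cdot u/P\cdot w$, with $u,w$ linearly independent and $w\ge0$.*

*Proof.* Sufficiency follows from the linear scale.

For necessity, note that every minimizer for $(P,Q,\dots,Q)$ has $s_2=\dots=s_k$. So $f(\cdot\,;P,Q)$ has minimizers, and their sign is that of the comparison of $P$ with $Q$. By convexity, $P\succ Q$ exactly when the right derivative of $f$ at $0$ is negative. By (1), that derivative is $-L(Q)\cdot P$ for a homogeneous polynomial map $L$, which is non-zero by non-triviality.

Thus the order is polynomially separated and has open strict upper sets. The left derivative gives the same for its reverse, and Lemma 1 applies. □

Pointwise costs are not restricted in this way. Asymmetric least squares sorts by an expectile, and with three or more rating levels the normals of its level sets span more than a plane. No convex ranking cost produces that order.

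### 3.2 Magnitudes

**Theorem 2.** *Let $k\ge2$. A non-constant $\sigma$ is the score of a magnitude-coherent cost for lists of length $k$ if and only if, up to an additive constant, it is linear, logarithmic or angular.*

*Proof.* Section 2.2 gives sufficiency. For necessity, we use the fact that $f(\cdot\,;P,Q)$ has the unique minimizer $\sigma(P)-\sigma(Q)$.

*Step 1: the order.* For $t>0$, write $f(0;P,Q)-f(t;P,Q)=D_t(Q)\cdot P$. Suppose that $\sigma(Q)+t\in\sigma(\mathcal P)$. This linear function of $P$ is negative on the level $\sigma(Q)$ and positive on the level $\sigma(Q)+t$.

If $\sigma(P)<\sigma(Q)$, a segment from $P$ to the upper level crosses the lower one, so the function is negative at $P$. Similarly, it is positive when $\sigma(P)>\sigma(Q)+t$.

The maps $D_t$ lie in a finite-dimensional space and are non-zero for small $t$. Normalize them and take a subsequential limit as $t\downarrow0$. The limit polynomially separates the order defined by $\sigma$. Negative values of $t$ do the same for the reverse order. By Lemma 1, $\sigma=F\circ r$, where $F$ is continuous and strictly increasing on the open interval $r(\mathcal P)$.

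*Step 2: shifts of the score act by Möbius maps.* Fix $x_0<x_1$ in $r(\mathcal P)$. Take laws with these ratios and rescale them to have inner product $1$ with $w$. Affine interpolation gives vectors $Z(x)$, $x\in I=(x_0,x_1)$, each a positive multiple of a law with ratio $x$. Define

$$\tau_t(x)=F^{-1}(F(x)+t)$$

on the open interval $I_t$ of those $x\in I$ with $F(x)+t\in F(I)$. Assume that $I_t$ is non-empty.

Let $t_n\downarrow t$. Extending $f$ by homogeneity, write

$$f(t;Z(x'),Z(x))-f(t_n;Z(x'),Z(x))=\alpha_n(x)x'-\beta_n(x),$$

where $\alpha_n,\beta_n$ are polynomials of degree at most $k-1$. For $x\in I_t$ and large $n$, this expression is negative at $x'=\tau_t(x)$ and positive at $x'=\tau_{t_n}(x)$. It therefore has a zero between these two points. Normalizing $(\alpha_n,\beta_n)$ and passing to a subsequential limit gives $\alpha\tau_t=\beta$ on $I_t$, with $(\alpha,\beta)\neq(0,0)$. Thus $\tau_t$ is a non-constant rational function of degree at most $k-1$.

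On $I_t$, the map $\tau_t$ is the $n$-fold composition of $\tau_{t/n}$. Degrees multiply under composition, so

$$(\deg\tau_{t/n})^n=\deg\tau_t\le k-1\quad\text{for all }n.$$

This forces $\deg\tau_t=1$, whatever the value of $k$.

*Step 3: integration.* The monotone function $G=F^{-1}$ is differentiable at three distinct points $a_1,a_2,a_3$ of $F(I)$. For small $t$, $\tau_t$ is the Möbius map sending each $G(a_i)$ to $G(a_i+t)$. Its coefficients can therefore be chosen differentiable at $t=0$. Since $\tau_0$ is the identity, $q(x)=\partial_t\tau_t(x)|_{t=0}$ is a polynomial of degree at most two.

From $G(a+t)=\tau_t(G(a))$ we get $G'=q(G)$ throughout $F(I)$. A zero of $q$ in $I$ would make $G$ constant, by uniqueness of solutions. Hence $F'=1/q$ with $q>0$. The polynomials obtained from overlapping intervals agree, so this holds on all of $r(\mathcal P)$. There are three cases.

- If $q$ is constant or has a double root, $F$ is a Möbius map.
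- If $q$ has degree one or two distinct real roots, $F$ is a multiple of the logarithm of a Möbius map.
- If $q$ has non-real roots, $F$ is a constant plus a multiple of the arctangent of an affine map.

A Möbius function of $r$ without a pole in $r(\mathcal P)$ is again a ratio of expectations with positive denominator. These are the three scales. □

If the ratings within a list may be dependent, only two familiar scores remain.

**Corollary 1.** *Suppose that Definition 2 holds, with non-constant $\sigma$, for every joint law of the ratings with marginals in $\mathcal P$. Then, up to an additive constant, $\sigma(P)=P\cdot u$, or $\sigma(P)=\lambda\log(P\cdot u)$ with $u\ge0$ and $\lambda\ne0$.*

*Proof.* A vector that is optimal for two joint laws is optimal for their mixture. Hence $\sigma(P)-\sigma(Q)=\sigma(P')-\sigma(Q')=t$ implies

$$\sigma\big(\tfrac{P+P'}2\big)-\sigma\big(\tfrac{Q+Q'}2\big)=t.\tag{4}$$

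Take $t=0$ and $P'=Q'$ with $r(P')\ne r(P)$. Then (4) gives $P\cdot w=Q\cdot w$. So $P\cdot w$ is constant on each level $\{r=x\}$, and $w$ is a combination of $u-xw$ and the all-ones vector. That vector therefore belongs to the span of $u,w$, and we may represent the order with $w=1$. Now (4) shows that $\tau_t$ is affine, so $q$ has degree at most one. □

MPRank on the ratings $u(y_i)$ attains the first score. The softmax cost $-\sum_iu(y_i)\log(e^{s_i/\lambda}/\sum_je^{s_j/\lambda})$ attains the second.

### 3.3 Convex pairwise costs

For a convex pairwise cost, let $A_t(y,y')$ be the right derivative of $c(\cdot\,;y,y')$ at $t$. We first show that freedom in choosing among minimizers does not help.

**Lemma 2.** *A non-trivial scorable convex pairwise cost is magnitude-coherent.*

*Proof.* We have $A_t\ne0$ for every $t$. Otherwise $t$ would be optimal for all pairs, and so would $-t$ by symmetry and $0$ by convexity.

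If some $M(P,Q)$ contains an open interval, then every $c(\cdot\,;y,y')$ is affine there, because $P$ and $Q$ have full support. On that interval $A_t$ is a fixed matrix $A\ne0$, with $A(P,Q)=0$.

Suppose that $\sigma$ is discontinuous at $P$. Say $P_n\to P$ and $\sigma(P_n)-\sigma(P)\ge\delta>0$; the other sign is similar. Convexity gives $C(\delta;P_n,P)\le C(0;P_n,P)$. Since $C(\cdot\,;P,P)$ is even and convex, the limit shows that $[-\delta,\delta]\subseteq M(P,P)$.

The corresponding matrix $A$ is skew-symmetric. Choose $Q,Q'\in\mathcal P$ with $A(Q,Q')\ne0$. Then $A$ is non-zero on every pair of distinct points of the segment $[Q,Q']$, so their scores differ by at least $\delta$. This is impossible for uncountably many real numbers. Hence $\sigma$ is continuous.

Finally, suppose that $M(P,Q)\supseteq[t_1,t_2]$ with $t_1<t_2$. The corresponding non-zero bilinear form $A$ vanishes at $(P,Q)$, so it takes both signs arbitrarily near that pair. The difference of scores is at most $t_1$ where $A>0$ and at least $t_2$ where $A<0$. This contradicts continuity. □

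**Theorem 3.** *A non-trivial convex pairwise cost is scorable if and only if there are a pair $(\sigma,V_t)$ from Section 2.2 and a positive function $\gamma$ such that*

$$A_t=\gamma(t)V_t\quad\text{for all }t\in J=\{\sigma(P)-\sigma(Q):P,Q\in\mathcal P\}.\tag{5}$$

*Proof.* The interval $J$ is open. Under (5), the right derivative of $C(\cdot\,;P,Q)$ passes from negative to positive at $\sigma(P)-\sigma(Q)$, so the cost is scorable.

Conversely, Lemma 2 and Theorem 2 provide $\sigma$ and $V_t$. Fix $t\in J$, and let $Q$ range over the non-empty open set where $\sigma(Q)+t\in\sigma(\mathcal P)$. The linear form $A_t(\cdot,Q)$ is non-negative on the level $\sigma(Q)+t$ and negative above it. So it vanishes on that level, as does $V_t(\cdot,Q)$.

The level spans a hyperplane, so $A_tQ$ and $V_tQ$ are linearly dependent. By polynomiality, this holds for all $Q\in\mathbb R^{\mathcal Y}$. Since $V_t$ has rank two, comparing two vectors having independent images with their sum shows that the factor of proportionality is constant. The signs near the level show that it is positive. □

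**Corollary 2.** *Let $\varphi$ be even, convex and non-constant. The following are equivalent:*

1. *$c_\varphi$ is order-coherent on every finite $\mathcal Y\subset\mathbb R$;*
2. *$c_\varphi$ is scorable on every finite $\mathcal Y\subset\mathbb R$;*
3. *$\varphi(t)=a+bt^2$ or $\varphi(t)=a+b\cosh(\nu t)$, with $b,\nu>0$.*

*Proof.* The two costs in (3) are magnitude-coherent, with scores $\mathrm E\,Y$ and $\frac1{2\nu}\log(\mathrm E\,e^{\nu Y}/\mathrm E\,e^{-\nu Y})$. This gives (1) and (2).

Assume (1) or (2). Any finite set of ratings can be enlarged, by adding a distant point, so that the cost is non-trivial. The matrix $A_0(y,y')=\varphi'_+(y'-y)$ is then a multiple of $uw'-wu'$. Under (2), this is Theorem 3. Under (1), the same argument applies at $t=0$ with the ratio from Theorem 1.

Thus $A_0$ is skew-symmetric of rank two. Skew-symmetry and evenness give $\varphi'_+=\varphi'_-$, so $\psi=\varphi'$ exists and is continuous and odd. The vanishing of the Pfaffian on the ratings $x+z,0,x,z$ reads

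$$\psi(x+z)\psi(x-z)=\psi(x)^2-\psi(z)^2.$$

The continuous real solutions of this equation are the multiples of $x$, $\sinh\nu x$ and $\sin\nu x$ (Aczél, 1966). Convexity excludes the sine. □

**Corollary 3.** *The following costs are not scorable:*

1. *every non-trivial convex pairwise cost with finitely many linear pieces, in particular the hinge cost and the cost of SVRank;*
2. *on three or more ordered ratings, every cost $W(y,y')\ell(t)+W(y',y)\ell(-t)$, where $\ell$ is differentiable, decreasing and strictly convex, and $W(y,y')$ is positive for $y>y'$ and zero otherwise.*

*Proof.* In the first case, a unique minimizer must be one of finitely many breakpoints. By Lemma 2, the minimizers of a scorable cost would be unique and would fill an interval.

In the second case, the cost is differentiable and $A_0\ne0$, so it is non-trivial. On three ratings, $\det A_t$ is a positive multiple of $ab(a+b)$, where $a=\ell'(t)$ and $b=-\ell'(-t)$. This is non-zero for $t\ne0$, contradicting (5). □

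The second statement makes precise the remark of Cortes et al. (2007) on weighted misranking. With three rating levels, no positive weighting of the preferred pairs makes the exponential or the logistic cost scorable.

## 4 On-line ranking

Let $c$ be a non-negative convex pairwise cost, and let $H=\{h_1,\dots,h_N\}$ be a set of bounded scoring functions. In round $i=1,\dots,T$, the learner receives an item $x_i$, assigns it a final score $s_i$, and then observes $y_i$. Its *regret* is the excess of its empirical error over that of the best hypothesis:

$$\frac1{T^2}\sum_{i,j}c(s_i-s_j;y_i,y_j)-\min_{h\in H}\frac1{T^2}\sum_{i,j}c\big(h(x_i)-h(x_j);y_i,y_j\big).$$

This differs from the multi-pass procedure of Cortes et al. (2007). It also differs from the protocol of Kar et al. (2013), where the current hypothesis rescores earlier items.

**Definition 5.** *The cost is* learnable on-line *if, for every such $H$ and every $\eta>0$, some possibly randomized algorithm, with scores bounded independently of $T$, has worst-case expected regret at most $\eta$ for all large $T$.*

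The bound on the scores excludes an artifact. With two ratings and exponentially large scores, bisection achieves zero hinge cost without predicting anything.

**Theorem 4.** *A non-negative convex pairwise cost is learnable on-line if and only if it is trivial or has the form (5). If its score $\sigma$ is bounded, a deterministic algorithm has regret $O(\sqrt{\log(N+1)/T})$, with a constant depending only on $c$ and the range of $H$.*

The algorithm uses defensive forecasting (Vovk et al., 2005), and the comparison of true and forecast outcomes familiar from omniprediction (Gopalan et al., 2023).

*Proof.* By Theorem 3, we must show that learnability is equivalent to scorability.

*Scorable costs.* For a trivial cost, constant scores suffice. Otherwise $\sigma$ is continuous. Fix $\eta\in(0,1/2]$. Let $\tilde y_i$ be the mixture of the point mass at $y_i$, with weight $1-\eta$, and the uniform law. Let $\mathcal P_\eta\subset\mathcal P$ be the convex hull of the possible mixtures. Choose $B$ so that $[-B,B]$ contains $\sigma(\mathcal P_\eta)$ and the range of $H$.

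The Sobolev space on $[-B,B]$ with squared norm $g(-B)^2+\int g'^2$ has a continuous reproducing feature map $a\mapsto\kappa_a$, with $\|\kappa_a\|^2\le1+2B$. The learner will choose a forecast $P_i\in\mathcal P_\eta$ and output $s_i=\sigma(P_i)$. Put

$$a_{i0}=s_i,\qquad a_{in}=h_n(x_i),\qquad e_i=\tilde y_i-P_i,$$

and define $D_i=(e_i\otimes\kappa_{a_{in}})_{n=0}^N$ and $S_i=D_1+\dots+D_i$.

Let $p=2+2\log(N+1)$ and $\Psi(S)=(\sum_n\|S^{(n)}\|^p)^{2/p}$. By Hölder's inequality, the second derivative of $\Psi$ in a direction $D$ is at most $2(p-1)\Psi(D)$. Thus

$$\Psi(S_i)\le\Psi(S_{i-1})+\langle\nabla\Psi(S_{i-1}),D_i\rangle+(p-1)\Psi(D_i).$$

The middle term equals $g_i(P_i)\cdot(\tilde y_i-P_i)$, for a continuous map $g_i$ known before $y_i$ is revealed. By Brouwer's theorem, the learner can choose $P_i$ equal to the projection of $P_i+g_i(P_i)$ on $\mathcal P_\eta$. The middle term is then non-positive for every outcome. Also $\Psi(D_i)\le2e(1+2B)$. Hence every component of $S_T$ has norm $O(\sqrt{pT})$.

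Fix $n$ and write $a_i=a_{in}$. By bilinearity,

$$C(a_i-a_j;\tilde y_i,\tilde y_j)-C(a_i-a_j;P_i,P_j)=C(a_i-a_j;e_i,\tilde y_j)+C(a_i-a_j;P_i,e_j).$$

The cost is bounded and Lipschitz on $[-2B,2B]$. So the first term on the right, summed over $i$, is the inner product of $S_T^{(n)}$ with an element of bounded norm. The same holds for the second term summed over $j$. The average of the left side over all pairs is therefore $O(\sqrt{p/T})$ in absolute value.

Under the forecasts, $s_i-s_j$ is optimal for every pair. So under the mixtures $\tilde y_i$, the learner's error exceeds that of any $h_n$ by at most $O(\sqrt{p/T})$.

Since $c\ge0$, the learner's error under the mixtures is at least $(1-\eta)^2$ times its actual error. Mixing changes the error of $h_n$ by $O(\eta)$, with a constant independent of $B$. The regret is thus at most $K\eta+K_B\sqrt{p/T}$, where $K$ does not depend on $B$ or $\eta$. This proves learnability. If $\sigma$ is bounded, $B$ can be fixed, and $\eta=1/(2\sqrt T)$ gives the stated rate.

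*Other costs.* A cost that is not scorable is not constant in $t$. Non-negativity, convexity and symmetry then give $C(t;P,Q)\to\infty$ as $|t|\to\infty$. So each $M(P,Q)$ is a non-empty compact interval. By compactness of a product of such intervals, there are already finitely many laws $P_1,\dots,P_n$ that admit no pairwise optimal scores.

Put $E_{ij}(t)=C(t;P_i,P_j)-\min C(\cdot\,;P_i,P_j)$. Then $\gamma=\min_z\sum_{i,j}E_{ij}(z_i-z_j)$ is attained and positive. Taking $z=(a+b)/2$ and using convexity and $E_{ij}(t)=E_{ji}(-t)$, we obtain

$$\sum_{i,j}E_{ij}(a_i-b_j)\ge\gamma\quad\text{for all }a,b\in\mathbb R^n.\tag{6}$$

The adversary uses items $1,\dots,n$, and draws each rating of item $i$ independently from $P_i$. It first presents $n$ early blocks, the $i$th consisting of $\lfloor\delta T\rfloor$ copies of item $i$. It fills the remaining late block with one item $j$, chosen uniformly at random. Let $H$ consist of functions $h_j$ with $h_j(i)\in M(P_i,P_j)$ and $h_j(j)=0$.

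Measure errors relative to the average, over all pairs of rounds, of the minimal expected cost of the pair. The function $h_j$ is optimal on every pair involving the late block. Its expected excess is therefore at most $K\delta^2+o(1)$, with $K$ independent of $\delta$.

For the learner, group the rounds by block and rating. By Jensen's inequality, replacing each score by its group mean does not increase the error. In a block of item $i$, the sums

$$\sum_l\big(1_{y_l=y}-P_i(y)\big)\quad\text{and}\quad\sum_ls_l\big(1_{y_l=y}-P_i(y)\big)$$

are martingales of variance $O(T)$. So, in probability, the rating frequencies converge to $P_i$, and each group mean differs from its block mean by $o(1)$. All these quantities are bounded.

Let $a_i$ be the mean score in early block $i$, and let $b_j$ be the mean late score when item $j$ is chosen. The learner's expected excess is then at least

$$2\delta(1-n\delta)\,\mathrm E\sum_iE_{ij}(a_i-b_j)-o(1).$$

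Run the $n$ continuations from the same early history, so that $a$ does not depend on $j$. Averaging over $j$ and using (6), the expected regret is at least

$$2\delta(1-n\delta)\gamma/n-K\delta^2-o(1).$$

For small $\delta$, the limit is a positive constant that depends neither on the algorithm nor on its bound on the scores. □

By Corollary 2, the square and the hyperbolic cosine are the only non-constant costs of the form (2) that can be learned on-line on all rating scales.

## 5 Medians and the length of lists

One reason to use an absolute penalty is to compare items by their median ratings. We now determine how closely this can be done.

Let ratings lie in $[0,1]$, and consider all laws with a density between $1/2$ and $2$. In this section, costs are convex, integrable in the ratings, and invariant under permutations of the items. A cost has *accuracy* $\varepsilon$ if every list has a minimizer and all minimizers satisfy

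$$|s_i-s_j-(\operatorname{med}P_i-\operatorname{med}P_j)|\le\varepsilon\quad\text{for all }i,j.$$

A natural candidate is

$$c_k(s;y)=\min_b\sum_{i=1}^k|y_i-s_i-b|.$$

For $k=2$, this is the cost of SVRank with $\epsilon=0$. In general it is the cost of median regression with fixed effects (Koenker, 2004), whose bias is an instance of the problem of Neyman and Scott (1948). No convex correction can reduce the order of that bias.

**Theorem 5.** *There are universal constants $K_1,K_2>0$ such that $c_k$ has accuracy $K_2/\sqrt k$, and no convex cost for lists of length $k$ has accuracy $K_1/\sqrt k$.*

*Proof. Upper bound.* Since $c_k(s;y)\ge|s_i-s_j|-1$ and $c_k(0;y)\le k$, minimizers exist and have differences at most $k+1$. We may therefore assume that $k$ is large.

Fix a minimizer $s$. Let $F_i$ be the distribution function of the residual $Y_i-s_i$, and let $\bar F$ be the average of the $F_i$. The cost is the sum of the $\lfloor k/2\rfloor$ largest residuals minus the sum of the $\lfloor k/2\rfloor$ smallest. Let $Z_i$ be the $\lfloor k/2\rfloor$th smallest or the $\lfloor k/2\rfloor$th largest of the residuals other than the $i$th, according to a fair coin. Stationarity in $s_i$ reads

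$$\mathrm E\,F_i(Z_i)=1/2.\tag{7}$$

The number of those other residuals below a point $z$ has mean within $1$ of $k\bar F(z)$ and variance at most $k/4$. Chebyshev's inequality gives $\Pr[|\bar F(Z_i)-1/2|>x]=O(1/(kx^2))$. Hence $\mathrm E|\bar F(Z_i)-1/2|=O(k^{-1/2})$.

Choose $\alpha<a<\beta$ where $\bar F$ equals $0.49$, $0.5$ and $0.51$. For large $k$, each $Z_i$ lies in $[\alpha,\beta]$ with probability at least $0.99$. By (7), $F_i(\alpha)\le0.51$ and $F_i(\beta)\ge0.49$. At least half of the indices satisfy $F_i(\beta)-F_i(\alpha)\le0.04$, and these have $F_i(a)\in[0.45,0.55]$. The lower bound on densities gives

$$|\bar F(z)-1/2|\ge\tfrac12\min(|z-a|/2,\ 0.45).$$

By the upper bound on densities, $|F_i(z)-F_i(a)|\le8|\bar F(z)-1/2|$ for every $i$ and $z$. With (7), this yields $|F_i(a)-1/2|=O(k^{-1/2})$. Thus $|\operatorname{med}P_i-s_i-a|=O(k^{-1/2})$ for all $i$.

*Lower bound.* Put $\delta=1/(100\sqrt k)$, and suppose that some cost has accuracy $\varepsilon=\delta/1200$. By symmetry and convexity, the list $(P,Q,\dots,Q)$ has a minimizer of the form $(t,0,\dots,0)$. Write the right derivative of (1) as $\int L_{Q,t}\,dP$, where $L_{Q,t}(y)$ is the right derivative of the cost averaged over the last $k-1$ ratings. With $a=t+\operatorname{med}Q$, this integral is positive if $\operatorname{med}P<a-\varepsilon$ and negative if $\operatorname{med}P>a+\varepsilon$.

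*Step 1: the derivative is nearly a step function.* Let $a\in[0.4,0.6]$ and $L=L_{Q,t}$. Let $l_0,l_1$ be the means of $L$ on $[0,a]$ and $[a,1]$, and let $\bar L$ be the step function with these values. Put $\lambda=(l_0-l_1)/2$.

Consider the densities that are constant on these two intervals, with masses $\frac12\pm3\varepsilon$ and $\frac12\mp3\varepsilon$. Add any function $v$ with $|v|\le1/5$ and zero integral on each interval. The two resulting laws are admissible, and their medians lie on opposite sides of $[a-\varepsilon,a+\varepsilon]$. Hence $\lambda>0$ and

$$\Big|\frac{l_0+l_1}2+\int Lv\Big|<6\varepsilon\lambda.$$

Take first $v=0$, and then $v=\operatorname{sign}(L-\bar L)/10$ centered on each interval. This gives $|l_0+l_1|/2\le6\varepsilon\lambda$ and $\|L-\bar L\|_1\le120\varepsilon\lambda$. Therefore

$$\|L-\lambda\operatorname{sign}(a-\cdot)\|_1\le126\,\varepsilon\lambda.\tag{8}$$

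*Step 2: its increments are localized.* Let $\operatorname{med}Q\in[0.45,0.55]$, and let $W_Q$ be the interval of radius $\delta$ around this median. By convexity, $D_Q=L_{Q,\delta}-L_{Q,-\delta}\ge0$.

Let $\lambda$ be the larger of the two constants in (8) for $t=\pm\delta$. Integrating $D_Q$ over $[0,0.4]$ and over $[0.6,1]$ shows that these constants differ by at most $630\varepsilon\lambda$. So

$$\|D_Q-2\lambda1_{W_Q}\|_1\le900\,\varepsilon\lambda=\tfrac34\delta\lambda.$$

Consequently $\int D_Q>0$, and at least three quarters of this integral comes from $W_Q$.

*Step 3: a non-negative statistic cannot be so sensitive to $Q$.* For $|\theta|\le0.1$, let $Q_\theta$ have density $q_\theta(z)=1+\theta\operatorname{sign}(z-1/2)$. Its median is $\frac12+\frac{\theta}{2(1+|\theta|)}$. Write $D_\theta$ and $W_\theta$ for the corresponding objects, and put $m_\theta=\int D_\theta$.

Let $h=5\delta$. Then $W_\theta$ is disjoint from $W_{\theta\pm h}$, and $q_\theta\le e^{h^2}\sqrt{q_{\theta-h}q_{\theta+h}}$. Now $D_\theta(y)$ is the expectation under $Q_\theta^{k-1}$ of a non-negative function that does not depend on $\theta$. By Step 2 and the Cauchy–Schwarz inequality,

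$$\tfrac34m_\theta\le\int_{W_\theta}D_\theta\le e^{kh^2}\Big(\int_{W_\theta}D_{\theta-h}\int_{W_\theta}D_{\theta+h}\Big)^{1/2}\le\tfrac14e^{kh^2}\sqrt{m_{\theta-h}m_{\theta+h}}.$$

Since $kh^2=1/400$, every second difference of $\log m_\theta$ on the grid $h\mathbb Z\cap[-0.1,0.1]$ exceeds $2$. There are at least $\sqrt k$ of them, so their sum exceeds $2\sqrt k$.

On the other hand, $|\log(q_{\theta+h}/q_\theta)|\le2h$. So every first difference is at most $2kh=\sqrt k/10$ in absolute value, and the same sum telescopes to at most $\sqrt k/5$. This is a contradiction. □

## 6 Conclusion

Requiring that a learned preference depend only on the two items compared leaves three scales, all built on a ratio of expectations. MPRank and bipartite RankBoost represent two of them. For convex pairwise costs, the same requirement characterizes on-line learnability. Medians fall outside the classification, and recovering their differences to accuracy $\varepsilon$ with a convex cost takes lists of length $\Theta(\varepsilon^{-2})$.

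Our definitions range over all lists, including those in which several items have the same law, and the proofs use such lists. We leave open which further scores can be obtained when coherence is required only for generic lists.
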